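# Near-Optimal Adaptation to an Unknown Human Partner in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an AI agent that must cooperate with a user of unknown type, seeing her actions but no rewards. Ghosh et al. (2019) proposed to minimize the worst-case regret over adaptive policies, but gave no algorithm that provably approaches this minimum. We give one. If the agent can place the user in $k$ different contexts, a policy within $\varepsilon$ of the minimax regret can be computed and executed in time $\exp(\mathrm{poly}(k,\log n,1/\varepsilon))$, where $n$ bounds the input size and the effective horizon. The numbers of types, states and user behaviors thus enter the exponent only through their logarithms. Types need not be separated or identifiable, and the agent's mistakes may be irreversible. The same guarantee holds for Bayes-optimal planning under any prior on the types. Under standard complexity assumptions, the exponent must grow polynomially in $k$, and also in $1/\varepsilon$, even when the user ignores the agent.

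## 1 Introduction

A virtual assistant has to act for a new user before it knows what she wants. Ghosh, Tschiatschek, Mahdavi and Singla [1] model this by a family of MDPs indexed by the user's type, and they seek the adaptive policy of least worst-case regret. Their policies estimate the type and play a best response to the estimate. Their guarantee applies once the estimate is accurate.

The difficult decisions come before that point. The agent may have to hedge, wait, or probe the user, and some types may never become distinguishable. Optimal behavior then depends on the entire posterior over types. The general methods with guarantees discretize this posterior, enumerate histories, or track how often each behavior has occurred. Their costs are exponential in, respectively, the number of types, the horizon, and the number of possible behaviors.

In this paper, we avoid all three exponentials at once. The parameter that remains is the number of contexts in which the agent can place the user. Our main contributions are as follows:

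- We give a quasi-polynomial approximation scheme for minimax-regret and Bayes-optimal adaptation with up to polylogarithmically many contexts (Theorem 2).
- We prove the structural result behind it. Between polylogarithmically many full posterior updates, the agent needs to track only a polylogarithmic pool of types and a short list of surprising observations (Lemma 5).
- We show that the problem is NP-hard at constant accuracy with many contexts, and PSPACE-hard at inverse-polynomial accuracy with a single context (Theorem 1).

## 2 The Problem Setup

### 2.1 The model

The interaction is a sequence of *sessions*. An instance lists the following explicitly, with rational entries:

- a set $\Theta$ of $M$ user types;
- a set of states $S$, an initial state, and a set of actions $A$ for the AI agent;
- a context map $c:S\to[k]$;
- a rooted tree, whose leaves $\mathcal X$ are the possible *outcomes* of a session, and distributions $P_{\theta,c}$ on $\mathcal X$;
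- a transition kernel $T$, rewards $R_\theta\in[0,1]$, and a discount factor $\gamma<1$.

When a session begins in state $s$, a user of type $\theta$ draws a fresh outcome from $P_{\theta,c(s)}$. She walks to it from the root, one edge per step. In each step, the agent sees the current state $s$ and the user's node $v$, takes an action $a$, and earns the unobserved reward $R_\theta(s,v,a)$. The user then moves to her next node $v'$, and the next state is drawn from $T(\cdot\mid s,a,v')$. When she reaches a leaf, a new session begins. The state is not reset.

With one-step sessions, this is the model of [1] for a finite type set, and $k$ counts the classes of states that the user's policies distinguish. A user who ignores the agent and repeats independent episodes has $k=1$. We write $n$ for the bit length of the instance plus $\lceil 1/(1-\gamma)\rceil$.

### 2.2 Utility of the AI agent

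A policy $\psi$ may use the whole history and private randomness. Its normalized utility and its regret are
$$J_\theta(\psi)=(1-\gamma)\,\mathbb E\sum_{i\ge1}\gamma^{i-1}R_\theta(s_i,v_i,a_i),\qquad \mathrm{Reg}(\psi)=\max_\theta\big(J^*_\theta-J_\theta(\psi)\big),$$
where $J^*_\theta=\sup_\psi J_\theta(\psi)$. Our benchmark is $\mathrm{Reg}^*=\inf_\psi\mathrm{Reg}(\psi)$. This is the adaptive objective of [1], taken over all history-dependent policies. The following theorem limits what any algorithm can achieve.

**Theorem 1.**
(a) If $k$ is unrestricted, approximating $\mathrm{Reg}^*$ within $0.03$ is NP-hard, even for one-step sessions with two outcomes.
(b) For some constant $C$, approximating $\mathrm{Reg}^*$ within $n^{-C}$ is PSPACE-hard, even for $k=1$ and sessions of at most two steps.

The proof is in Appendix A.

## 3 Designing Near-Optimal Policies

Throughout, $C$ denotes an absolute constant whose value may change. Algorithms may sample from explicitly given rational distributions.

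### 3.1 Algorithmic framework

**Terminal payoffs.** Let $H=\lceil\log(20/\varepsilon)/(1-\gamma)\rceil$. After each action, toss a coin with heads probability $1-\gamma$, and at the first head record the current triple $(s,v,a)$. Stop at the end of that session, or after $H$ sessions. Pay $R_\theta$ of the recorded triple, or $0$ if there is none.

This changes each $J_\theta(\psi)$ by at most $\gamma^H\le\varepsilon/20$. A policy for the new problem runs in the original one by acting as if no head has occurred. We therefore work with the new problem, and include the record, the session counter and the current context in the state. Let $\bar S$ be the set of such states at session boundaries, so $|\bar S|\le\mathrm{poly}(n,H)$.

For $s\in\bar S$, let $U(s)\subset[0,1]^\Theta$ be the set of expected payoff vectors of deterministic policies started at $s$. Define
$$V(s,w)=\max_{u\in U(s)}\sum_\theta u_\theta w_\theta\qquad(w\in\mathbb R^\Theta).$$
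For a belief $b$, this is the Bayes-optimal value. As a function of $w$, it is convex, nondecreasing, positively homogeneous, and $1$-Lipschitz in $\ell_1$.

**Stages.** A *position* is a pair $(t,b)$, where $b$ is a belief and $t\in\mathbb Z_{\ge0}^k$ counts observations by context. An observation in context $c$ increases $t_c$ by one and updates $b$ by Bayes' rule.

Fix $\eta\le1/2$ with $1/\eta$ an integer. A *stage* from $(t,b)$ has quotas
$$N_c=\min(\lfloor\eta t_c\rfloor,H).$$
It ends at the first session boundary, possibly the initial one, at which the state is terminal or the next session would exceed its context's quota.

**Algorithm 1** (policy for a prior $p$). Start at $(t,b)=(0,p)$, and repeat until the state is terminal:

1. Call $\mathrm{Plan}_\eta(t,b)$ with the value oracle $\mathrm{Estimate}_{\eta'}$, where $\eta'\ll\eta$ (Section 5).
2. Follow the returned strategy for one stage, and then update $(t,b)$.
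3. If the state is not terminal, play one more session using a one-session backup of the oracle, and update $(t,b)$.

### 3.2 Performance analysis

**Theorem 2.** Let $\varepsilon\in(0,1/2)$.

(a) For every prior $p$ given with the input, Algorithm 1 with suitable $\eta,\eta'$ runs in time $\exp(\mathrm{poly}(k,\log n,1/\varepsilon))$ and implements a policy $\psi_p$ with
$$\sum_\theta p_\theta J_\theta(\psi_p)\ \ge\ \sup_\psi\sum_\theta p_\theta J_\theta(\psi)-\varepsilon .$$

(b) A randomized algorithm with such a running time outputs a number and a mixture $\psi$ of policies $\psi_p$. With probability at least $0.9$, the number is within $\varepsilon$ of $\mathrm{Reg}^*$ and $\mathrm{Reg}(\psi)\le\mathrm{Reg}^*+\varepsilon$.

By Theorem 1, the factor $\mathrm{poly}(k)$ in the exponent cannot be replaced by $k^{o(1)}$ unless NP has randomized algorithms of time $\exp(n^{o(1)})$. The same holds for $1/\varepsilon$, with PSPACE in place of NP.

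**Corollary 3.** The guarantees of Theorem 2 also hold in the following cases.

(a) $\Theta$ lies in the unit ball of $\mathbb R^m$, and we can list its covers and query the model on them. As in [1], both $\max|R_\theta-R_{\theta'}|$ and $\mathrm{KL}(P_{\theta,c}\|P_{\theta',c})$ are at most a multiple of $\|\theta-\theta'\|_2$, with factors at most $n$. The time is $\exp(\mathrm{poly}(k,m,\log n,1/\varepsilon))$.

(b) The user ignores the agent and follows a type-dependent Markov chain that starts at a common home location. From everywhere, she next visits home in expected time at most $\tau$. The time is $\exp(\mathrm{poly}(\tau,\log n,1/\varepsilon))$.

The proofs are in Appendix B. They answer three questions:

- **Q.1** How much can the agent learn in one stage? (Lemma 4)
- **Q.2** How much of it must be tracked during the stage? (Lemma 5)
- **Q.3** How do errors propagate across stages? (Lemma 6)

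For Q.1, let $d(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. For a stage from $(t,b)$, set
$$Q_c=\sum_\theta b_\theta P_{\theta,c},\qquad h_\theta=\sum_cN_c\,d(P_{\theta,c},Q_c),\qquad h=\Big(\sum_\theta b_\theta h_\theta^2\Big)^{1/2}.$$
We control $h$ through the potential $\Phi=(1+\log\Psi)^2$, where
$$\Psi(t,b)=\sum_{\theta,\theta'}\sqrt{b_\theta b_{\theta'}}\,\exp\Big(\tfrac12\sum_ct_c\,d(P_{\theta,c},P_{\theta',c})\Big).$$

A *sampling rule* requests a bounded number of outcomes. It chooses their contexts, and when to stop, from earlier outcomes and private randomness. We write $\mathbb E_b$ when a user of type $\theta\sim b$ answers the requests.

**Lemma 4.**
(a) $\Phi\ge1$, and $\Phi(0,b)\le(1+\log M)^2$.
(b) If a sampling rule leads from $(t,b)$ to $(t',b')$, then $\mathbb E_b\Phi(t',b')\le\Phi(t,b)$.
(c) $h\le2\eta\,\Phi(t,b)^{1/2}$.

There are about $k\eta^{-1}\log H$ stages, so we need an error per stage that is much smaller than $\eta$. The next section achieves order $\eta^{3/2}$.

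## 4 Summary Procedure

Fix a stage from $(t,b)$ and an integer $K\ge2$. Discard types with $b_\theta=0$, and in context $c$ discard outcomes with $Q_c(x)=0$. Products of vectors are coordinatewise, and
$$\langle z,z'\rangle=\sum_\theta b_\theta z_\theta z'_\theta,\qquad\|z\|^2=\langle z,z\rangle,\qquad\|z\|_1=\sum_\theta b_\theta|z_\theta|.$$

### 4.1 Architecture of the summary

**Reference law.** For each context $c$, prepare a *stack* of $N_c$ independent outcomes with law $Q_c$. A session in context $c$ consumes the next outcome of that stack. Write $X$ for the contents of all stacks, and $\mathbb E_Q$ for expectation in this experiment.

A stack with $N_c\le K$ is *short* and is split into single-outcome blocks. Any other stack is *long* and is split into $K$ consecutive blocks of size at most $2N_c/K$.

A block is *opened* once one of its outcomes is consumed. The set $O$ of opened blocks is a *prefix set*, meaning that it consists of an initial segment of each stack. There are at most $(K+1)^k$ prefix sets. Let $L_O(X)_\theta$ be the product of $P_{\theta,c}(x)/Q_c(x)$ over all outcomes in the blocks of $O$, consumed or not.

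**Features.** Define
$$g_c(x)_\theta=\sqrt{P_{\theta,c}(x)/Q_c(x)}-1 .$$
Expanding the square gives $\|g_c(x)\|^2\le2$. Put $N=1+\sum_cN_c$ and $\delta=1/(KN^2)$. Let $\delta_\theta$ be the largest integer power of two with $b_\theta\delta_\theta^2\le\delta^2/M$. Round $g_c(x)_\theta$ toward zero to a multiple of $\delta_\theta$, and call the result $f_c(x)_\theta$. Then
$$\|f_c(x)-g_c(x)\|\le\delta,\qquad |f_c(x)_\theta|/\delta_\theta\le\sqrt{8M}/\delta .$$
Call $x$ *surprising* in context $c$ if $\|f_c(x)\|^2>1/K$. Let $f_c^\circ(x)=0$ for surprising $x$, and $f_c^\circ(x)=f_c(x)$ otherwise.

**Pool.** For each long stack we select a pool of types greedily. Use the orthonormal coordinates $\sqrt{b_\theta}z_\theta$. Start with the residual $e_c=f_c^\circ$. Let $\Gamma_c$ be the covariance matrix of the current residual under $Q_c$, and let $\tau_c$ be its initial trace.

While $\|\Gamma_c\|_F^2>\tau_c^2/K$, add to the pool the type $\theta$ of positive variance that maximizes
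$$\sum_{\theta'}(\Gamma_c)_{\theta\theta'}^2\big/(\Gamma_c)_{\theta\theta},$$
and replace $e_c$ by $e_c-(\Gamma_c)_{\cdot\theta}\,(e_c)_\theta/(\Gamma_c)_{\theta\theta}$.

Each step lowers the trace by the maximized quantity, which is at least $\|\Gamma_c\|_F^2/\operatorname{tr}\Gamma_c>\tau_c/K$. So the pool has at most $K$ types. At the end,
$$\|\Gamma_c\|_F\le\tau_c/\sqrt K,\quad\text{and } f_c^\circ-e_c\text{ is a linear function of the pool coordinates of }f_c^\circ. \tag{1}$$
The second property holds initially and is preserved by each step.

**Summary.** In a short stack, the summary $Y_j$ of block $j$ is its outcome. In a long stack, $Y_j$ consists of:

- the pool coordinates of the sum of $f_c^\circ$ over the block;
- the list of the block's surprising outcomes, cut off after $K^2$ entries.

The summaries can be updated one outcome at a time. Together they occupy $O(kK^3\log(KNM|\mathcal X|))$ bits.

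### 4.2 Guarantees

For a fixed prefix set $O$, let $Y_O=(Y_j)_{j\in O}$ and
$$G(s,O,y)=\mathbb E_Q\big[V(s,b\,L_O(X))\mid Y_O=y\big].$$

**Lemma 5.** Consider any starting state and any strategy for the stage. Let $s'$, $b'$ and $O$ be the final state, belief and set of opened blocks. Then
$$\big|\mathbb E_bV(s',b')-\mathbb E_QG(s',O,Y_O)\big|\le Ch^{3/2}+Ck^4K^{-1/6}\sqrt{\log(K|\bar S|)} .$$

The summary need not determine the posterior to this accuracy. Instead, the proof shows that the omitted information is spread over so many directions that all the functions $V(s,\cdot)$ concentrate simultaneously. From now on, we take $K=\mathrm{poly}(k,\log|\bar S|,1/\eta)$ so large that the last term is at most $C\eta^{3/2}$.

## 5 Planning Procedures

A randomized *value oracle* returns a vector $\hat V\in[0,1]^{\bar S}$ when given a position. It is *$\lambda$-accurate at $(t,b)$* if
$$\mathbb E\max_s|\hat V(s)-V(s,b)|\le\lambda\,\Phi(t,b).$$
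Every call uses fresh randomness.

A *one-session backup* at a nonterminal state $s$ and position $(t,b)$ calls the oracle at the updated position for each possible outcome in context $c(s)$. It then maximizes the expected oracle value over strategies for that session, by dynamic programming on the tree.

The law of the outcome does not depend on this strategy. Suppose that the oracle is $\lambda$-accurate at these calls. Then Lemma 4(b) gives
$$\mathbb E\big[\text{largest evaluation error over session strategies}\big]\le\lambda\,\Phi(t,b). \tag{2}$$

### 5.1 Procedure Plan

Call a pair $(s',O)$ *final* if $s'$ is terminal, or if $N_{c(s')}<H$ and $O$ contains the whole stack $c(s')$. Every stage ends in a final pair, because a nonterminal state has seen fewer than $H$ sessions.

**Algorithm 2** ($\mathrm{Plan}_\eta(t,b)$, given an oracle).

1. Build the summary. Compute the probabilities $q_O(y)=\Pr_Q(Y_O=y)$ for every fixed prefix set $O$ by forward dynamic programming.
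2. Let $m$ be the number of triples $(s',O,y)$ with $(s',O)$ final and $q_O(y)>0$. Put $B=m^2/\eta^3$.
3. For each final pair, draw $B$ independent samples of the contents of $O$, each from a fresh type $\theta\sim b$. Each sample defines a position $(t',b')$. Label it with $V(s',b')$ if $s'$ is terminal, and otherwise with the backup value at $s'$ and $(t',b')$.
4. Let $\hat G(s',O,y)$ be the sum of the labels of the samples with summary $y$, divided by $Bq_O(y)$.
5. Solve the MDP that runs the stage under the reference law, completes the opened blocks, and pays $\hat G(s',O,Y_O)$. Its state consists of the agent's state, the user's node, the stack counters and the running summaries. Return its optimal strategy and its values for all starting states.

Blocks are completed only after the agent's last action. The returned strategy can therefore be executed with the real user.

**Lemma 6.** Suppose that the oracle is $\lambda$-accurate wherever $\mathrm{Plan}_\eta(t,b)$ can call it. Let
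$$\Delta=\sup\big|\mathbb E_Q\hat G(s',O,Y_O)-\mathbb E_bV(s',b')\big|,$$
where $\hat G$ is held fixed and the supremum is over starting states and stage strategies. Then $\mathbb E\Delta\le(\lambda+C\eta^{3/2})\,\Phi(t,b)$.

The coefficient of $\lambda$ is exactly one, so errors add across stages.

### 5.2 Procedure Estimate

The oracle $\mathrm{Estimate}_\eta(t,b)$ runs $\mathrm{Plan}_\eta(t,b)$ with $\mathrm{Estimate}_\eta$ itself as the oracle. It returns the resulting values, clipped to $[0,1]$ and rounded to multiples of $\eta^2$.

In each recursive call no count decreases, and some count $t_c<H/\eta$ grows to at least
$$t_c+\lfloor\eta t_c\rfloor+1\ \ge\ \max(1,(1+\eta)t_c).$$
Hence the recursion has at most $\ell(\eta)=Ck\eta^{-1}\log(H/\eta)$ levels. The same argument bounds the number of iterations of Algorithm 1 by $\ell(\eta)$.

## 6 Related Work

**Cooperating with unknown partners.** Ghosh et al. [1] bound the loss from best-responding to a nearby type. Fern and Tadepalli [2] prove that assistance with hidden goals is PSPACE-complete, and bound regret in a restricted model. Minimax objectives also guide recent training methods for ad hoc teamwork [3, 4]. Theorem 2 gives a running-time guarantee for approaching the minimax optimum itself.

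**Planning with a hidden model.** Our problem is a multi-model MDP, and planning in these is PSPACE-hard in general [5]. Belief grids [6] are exponential in the number of types. Chatterjee et al. [7] and Bordais and Raskin [8] approximate values for general multi-environment MDPs with parity objectives. The bound of [8] is polynomial space for unary probabilities. Our model is more restrictive, since information about the type arrives through $k$ contexts.

**Quasi-polynomial POMDP planning.** The closest guarantees are those for observable POMDPs [9] and their extension to $\rho$-decodable POMDPs [10], where the exponent is proportional to $1/\rho$. These require a single observation to be informative about the hidden state. If $M$ types have bounded likelihood ratios, then $\rho=O(1/M)$ and the bound is exponential. We need no such condition, and instead use the fact that the type is fixed.

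**Techniques.** Nested simulation comes from sparse sampling [11], and Chen and Goldberg [12] use it for high-dimensional optimal stopping. Expanding square roots of likelihood ratios is Le Cam's method [13]. Our potential adapts square-root martingale arguments for posterior consistency [14]. The pool is selected by a greedy form of adaptive column sampling [15]. Conditioning on a few coordinates to remove correlations also underlies correlation rounding [16]. We use convex concentration [17] and multiplicative weights [18] as published. Theorem 1 builds on [19] and on the Shamir–Shen protocol [20, 21].

## 7 Conclusions

We showed that an agent can adapt to an unknown user almost optimally, in quasi-polynomial time, provided it has few ways of probing her. The polynomial in our exponent has high degree, so the result locates the complexity of the problem without giving a practical method. Two questions remain open. Does polynomial time suffice for fixed $k$ and $\varepsilon$? Can the dependence on the return time in Corollary 3(b) be removed?

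## References

[1] A. Ghosh, S. Tschiatschek, H. Mahdavi, A. Singla. Towards deployment of robust AI agents for human-machine partnerships. arXiv:1910.02330, 2019.

[2] A. Fern, P. Tadepalli. A computational decision theory for interactive assistants. NeurIPS, 2010.

[3] V. Villin, T. Kleine Buening, C. Dimitrakakis. A minimax approach to ad hoc teamwork. arXiv:2502.02377, 2025.

[4] C. Wang et al. ROTATE: Regret-driven open-ended training for ad hoc teamwork. arXiv:2505.23686, 2025.

[5] L. Steimle, D. Kaufman, B. Denton. Multi-model Markov decision processes. IISE Transactions, 2021.

[6] W. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. Operations Research, 1991.

[7] K. Chatterjee, L. Doyen, J.-F. Raskin, O. Sankur. The value problem for multiple-environment MDPs with parity objective. ICALP, 2025.

[8] B. Bordais, J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938, 2026.

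[9] N. Golowich, A. Moitra, D. Rohatgi. Planning and learning in partially observable systems via filter stability. STOC, 2023.

[10] O. Dobson, V. Jog, C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

[11] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.

[12] Y. Chen, D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. Preprint, 2018.

[13] L. Le Cam. Asymptotic Methods in Statistical Decision Theory. Springer, 1986.

[14] S. Walker. New approaches to Bayesian consistency. Annals of Statistics, 2004.

[15] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.

[16] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.

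[17] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS, 1995.

[18] Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. Games and Economic Behavior, 1999.

[19] J. Håstad. Some optimal inapproximability results. JACM, 2001.

[20] A. Shamir. IP = PSPACE. JACM, 1992.

[21] A. Shen. IP = PSPACE: simplified proof. JACM, 1992.

## A Proof of Theorem 1

### A.1 Many contexts

It is NP-hard to distinguish satisfiable 3CNF formulas from those in which no assignment satisfies more than a $0.9$ fraction of the clauses [19]. Given a formula on $N$ variables, let the types be its clauses.

The agent assigns the variables in order. The state stores only the most recently chosen literal, which is also the context. The user answers $1$ if this literal belongs to her clause, and $0$ otherwise. An answer $1$ leads to an absorbing state with reward $1$. If all answers are $0$, the process is absorbed elsewhere. All other rewards are $0$. Set $1-\gamma=1/(100(N+1))$, so that $J^*_\theta\ge\gamma^{N+1}\ge0.99$.

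If the formula is satisfiable, following a satisfying assignment has regret at most $0.01$. In the other case, note that a deterministic policy follows one fixed assignment until it sees a $1$. Its utility, averaged over types, is therefore at most $0.9$. The same holds for randomized policies by averaging, so $\mathrm{Reg}^*\ge0.09$. ∎

### A.2 One context

The MDP will verify an interactive proof whose coins come from the user. The state cannot store these coins, so we use the hidden reward to make the agent recall them truthfully.

**Polynomials.** Take a quantified CNF formula on $N$ variables, each occurring at most three times. This case is PSPACE-complete: give each occurrence its own innermost existential copy, and link each variable to its copies by a cycle of implications.

Shen's arithmetization [21] gives, over any prime field $\mathbb F$, polynomials $f_0,\dots,f_m$ with $m=O(N^2)$ and the following properties:

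- $f_0$ is the constant truth value of the formula.
- $f_m$ is the product of the arithmetized clauses.
- For $j<m$ and an index $i=i_j$, we have $f_j(z)=\mathrm{op}_j\big(z_i,f_{j+1}(z^{i\leftarrow0}),f_{j+1}(z^{i\leftarrow1})\big)$. Here $\mathrm{op}_j(y,u,w)$ is one of $uw$, $u+w-uw$ and $(1-y)u+yw$.

All variables are linearized before each quantifier is applied, so all individual degrees are at most three. Put $R=200mN$, and choose $\mathbb F$ of polynomial size with $|\mathbb F|>300R^2+1$.

**The user.** The types are the *tokens* $\Theta=[N]\times\mathbb F$. With probability $1-\nu$, a session is a single blank step. Otherwise the user draws a token $(i,v)$ uniformly from $\Theta\setminus\{\theta\}$, and reveals first $i$ and then $v$. Let $z_i$ be the sum of the values of the tokens with index $i$ seen so far.

**The verifier.** The state holds an index $j$ (initially $0$), a claim $y\in\mathbb F$ (initially $1$), the number $r$ of tokens so far, and logarithmic workspace.

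To *recall* a coordinate of $z$, the verifier makes the agent name $r$ tokens in strictly increasing order, one per step, and it adds up the relevant values.

When an index $i$ is revealed, the agent's next action specifies a polynomial $g$ of degree at most three. Then $v$ is revealed. The verifier recalls the new $z_i$ and checks that
$$y=\mathrm{op}_j(z_i-v,g(0),g(1))\ \text{ if }i=i_j,\qquad y=g(z_i-v)\ \text{ otherwise}.$$
It sets $y=g(z_i)$, and increases $j$ in the first case. When $j=m$, it evaluates $f_m(z)$ clause by clause using recalls, and accepts if the result is $y$.

The game ends on acceptance. It also ends if a check fails, if more than $R$ tokens arrive, if a token starts during a recall or an evaluation, or if the agent quits. In the first step, the agent may instead end the game by guessing $\theta$. This MDP has polynomial size.

**Rewards.** Every step pays $1/2$, including steps after the game ends, with two exceptions. Naming the token $\theta$ in a recall pays $0$. Acceptance or a correct guess pays a one-time bonus $\beta=1/(2|\Theta|)$.

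Measure utility above $1/2$ in units of $(1-\gamma)\beta$. An agent that knows $\theta$ has optimal utility exactly $1$, attained by guessing.

**True formulas.** The honest agent sends the true univariate restrictions, recalls truthfully, and quits if a token repeats. Under any type, it can fail in three ways, each of probability at most $0.01$:

- More than $R$ tokens are needed. Each token has the needed index with probability at least $1/(2N)$, so Markov's inequality applies.
- A token repeats. This has probability at most $R^2/(|\Theta|-1)$.
- A token interrupts the verifier. The verifier is busy for polynomially many steps, so an inverse-polynomial $\nu$ suffices.

The expected duration of the game is polynomial. An inverse-polynomial $1-\gamma$ therefore makes the loss from discounting at most $0.01$. Hence $\mathrm{Reg}^*\le0.04$ units.

**False formulas.** Under the uniform prior, the posterior at a session boundary is uniform on the unseen tokens. Naming an unseen token thus costs at least $\beta$ in expectation, which cancels any later bonus. Quitting at that moment is at least as good. So we may assume that only seen tokens are named, and then every completed recall is correct.

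Initially $y\ne f_j(z)$. While this holds, any $g$ that passes the check differs from the true restriction. It agrees with that restriction at the new point with probability at most $3/(|\mathbb F|-1)$. Acceptance therefore has probability at most $3R/(|\mathbb F|-1)\le0.01$, and so does a correct guess. Hence $\mathrm{Reg}^*\ge0.99$ units.

A unit is inverse-polynomial in $n$, which proves the theorem. ∎

## B Proof of Theorem 2

### B.1 The potential: proof of Lemma 4

Part (a) follows from $\Psi(t,b)\ge\Psi(0,b)=(\sum_\theta\sqrt{b_\theta})^2\in[1,M]$.

For (b), consider one observation in context $c$, and write $d=d(P_{\theta,c},P_{\theta',c})$. Bayes' rule gives
$$\mathbb E_b\sqrt{b'_\theta b'_{\theta'}}=\sqrt{b_\theta b_{\theta'}}\,(1-d/2).$$
Since $e^{d/2}(1-d/2)\le1$, the process $\Psi$ is a supermartingale. The function $(1+\log z)^2$ is increasing and concave on $[1,\infty)$, so $\Phi$ is a supermartingale too. Now apply optional stopping.

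For (c), let $\theta,\theta'\sim b$ be independent, and put $D=\sum_ct_c\,d(P_{\theta,c},P_{\theta',c})$. Convexity of $d$ gives $h_\theta\le\eta\,\mathbb E[D\mid\theta]$. By Jensen's inequality and $b_\theta b_{\theta'}\le\sqrt{b_\theta b_{\theta'}}$,
$$h^2\le\eta^2\,\mathbb ED^2\le4\eta^2\big(1+\log\mathbb Ee^{D/2}\big)^2\le4\eta^2\Phi(t,b).\qquad∎$$

### B.2 The summary: proof of Lemma 5

Write $F_s(z)=V(s,bz)$, which is $1$-Lipschitz for $\|\cdot\|_1$. Expectations are under the reference law. Let $L$ be the vector of likelihood ratios of the consumed outcomes. A change of measure and homogeneity give
$$\mathbb E_bV(s',b')=\mathbb EF_{s'}(L). \tag{3}$$

For each block $j$, independently draw a copy $X'_j$ from its conditional law given $Y_j$. Given all the summaries, $X'$ is independent of $(s',O)$. Therefore
$$\mathbb EG(s',O,Y_O)=\mathbb EF_{s'}(L_O(X')). \tag{4}$$

The pairs $(X_j,X_j')$ are independent across $j$, and each pair is exchangeable. This has a consequence that we use several times:

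($\ast$) *Each of $X_O$ and $X'_O$ is produced by a sampling rule that respects the quotas.*

For $X_O$, simulate the strategy and request a whole block when it is opened. For $X'_O$, request $X'_j$ instead, privately draw $X_j$ given its summary, and feed $X_j$ to the simulation.

In particular, all the likelihood ratios above have mean one, so (3) and (4) lie in $[0,1]$. We may therefore assume $h\le1$. For $x\sim Q_c$,
$$\mathbb Eg_c(x)_\theta^2=d(P_{\theta,c},Q_c),\qquad\mathbb Eg_c(x)_\theta=-\tfrac12d(P_{\theta,c},Q_c). \tag{5}$$
Rounding toward zero does not increase norms, so
$$\sum_cN_c\,\mathbb E\|f_c(x)\|^2\le\sum_\theta b_\theta h_\theta\le1. \tag{6}$$

**Step 1: completing the blocks.** Given the history of the stage, the unconsumed outcomes of opened blocks are independent with laws $Q_c$. At most $2N_c/K$ of them lie in stack $c$.

The $\ell_1$ distance between two laws is at most $2\sqrt d$, and $d$ is subadditive over products. So for type $\theta$, the likelihood ratio of these outcomes differs from one by at most $2\sqrt{2h_\theta/K}$ in conditional mean. Since $\mathbb EL_\theta=1$,
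$$\mathbb E\|L_O(X)-L\|_1\le CK^{-1/2}. \tag{7}$$

**Step 2: a quadratic expansion.** Fix $\theta$ and a sampling rule that respects the quotas. Let $g_i$ be the $\theta$-coordinate of the unrounded feature of the $i$-th outcome, with $g_i=0$ after stopping. For an adapted process $\phi$, define
$$(I\phi)_l=\sum_{i\le l}\phi_{i-1}g_i,\qquad\|\phi\|_*=\big(\mathbb E\max_l\phi_l^2\big)^{1/2}.$$

By (5), on every path the conditional second moments of the $g_i$ sum to at most $h_\theta$, and the absolute conditional means sum to at most $h_\theta/2$. Apply Doob's inequality to the martingale part of $I\phi$, and bound the drift directly. This gives
$$\|I\phi\|_*\le\kappa\|\phi\|_*,\qquad\kappa=2\sqrt{h_\theta}+h_\theta/2 .$$

The likelihood ratio is $\rho^2$, where $\rho_l=\prod_{i\le l}(1+g_i)$ satisfies $\rho=1+I\rho$. Let $Z=\sum g_i$ and $W=\sum g_i^2$, so that $I1=Z$ and $I^21=(Z^2-W)/2$. Then $\rho=1+Z+I^2\rho$ and $I^2\rho=I^21+I^3\rho$. Squaring yields
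$$\rho^2-(1+2Z+2Z^2-W)=2I^3\rho+2Z\,I^2\rho+(I^2\rho)^2 .$$

If $\kappa\le1/2$, then $\|\rho\|_*\le1+\kappa\|\rho\|_*$ gives $\|\rho\|_*\le2$. The right side then has absolute mean at most $8\kappa^3+4\kappa^4\le Ch_\theta^{3/2}$.

If $\kappa>1/2$, then $h_\theta\ge1/25$. The left side then has absolute mean at most $2+2\kappa+2\kappa^2+h_\theta\le Ch_\theta^2$.

Averaging over $\theta\sim b$ bounds the error by $Ch^{3/2}$.

Now let $Z_O(X)$ and $W_O(X)$ be the sums of the vectors $f_c(x)$ and $f_c(x)^2$ over the blocks of $O$, and put
$$\hat L_O=1+2Z_O+2Z_O^2-W_O .$$
Replacing $g$ by $f$ changes this expression by at most $CN^2\delta=C/K$ in $\|\cdot\|_1$. By ($\ast$),
$$\mathbb E\|L_O-\hat L_O\|_1\le Ch^{3/2}+C/K\qquad\text{for both }X\text{ and }X'. \tag{8}$$

**Step 3: removing a bad event.** For independent vectors $\zeta_i$ in a Euclidean space, expanding the fourth power gives
$$\mathbb E\Big\|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big\|^4\le16\sum_i\mathbb E\|\zeta_i\|^4+3\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^2. \tag{9}$$

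By (5), any partial sum of $f_c$ along a stack has a mean of norm at most $h/2+N\delta\le2$. Combine this with (6), (9), the bound $\|f_c\|^2\le2$, and Doob's inequality in each stack. We obtain
$$\mathbb E\max_O\|Z_O\|^4\le Ck^4 .$$
Also, $\|W_O\|_1$ is at most the sum of $\|f_c(x)\|^2$ over all stacks, and this sum has second moment at most $3$. Hence $\mathbb E\max_O\|\hat L_O\|_1^2\le Ck^4$. These bounds hold for both $X$ and $X'$.

Say that *overflow* occurs if some list of surprising outcomes has $K^2$ entries. By (6), the expected number of surprising outcomes is at most $K$, so overflow has probability at most $1/K$.

Let $\Lambda=K^{1/12}$. The *bad event* is that overflow occurs, or that $\|Z_O\|>\Lambda$ for some prefix set $O$ in $X$ or in $X'$. Its probability is at most $Ck^4K^{-1/3}$. By Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1_{\rm bad}\max_{s,O}\big|F_s(\hat L_O(X))-F_s(\hat L_O(X'))\big|\Big]\le Ck^4K^{-1/6}. \tag{10}$$

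**Step 4: the omitted information is spread out.** For block $j$, let $D_j$ be the sum of $f_c^\circ$ over $X_j$ minus its sum over $X'_j$. Define $\tilde D_j$ in the same way from $(f_c^\circ)^2$. Both vanish in short stacks.

In a block of a long stack, (6) gives $\sum\mathbb E\|f_c^\circ\|^2\le2/K$, and $\|f_c^\circ\|^2\le1/K$ always. By (9) and a second-moment computation,
$$\mathbb E\|D_j\|^4\le C/K^2,\qquad\mathbb E\|\tilde D_j\|_1^2\le C/K^2 .$$

The pool coordinates of $D_j$ are zero. By (1), $D_j=E_j-E_j'$, where $E_j$ and $E_j'$ are the sums of the residual $e_c$ over $X_j$ and $X_j'$. In orthonormal coordinates,
$$\mathbb E[D_jD_j^\top]=2\,\mathbb E\operatorname{Cov}(E_j\mid Y_j)\preceq2\operatorname{Cov}(E_j)\preceq(4N_c/K)\,\Gamma_c .$$
By (6), $\tau_c\le1/N_c$. So by (1), the matrix on the left has Frobenius norm at most $4K^{-3/2}$. For distinct blocks $j$ and $l$, independence gives
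$$\mathbb E\langle D_j,D_l\rangle^2=\operatorname{tr}\big(\mathbb E[D_jD_j^\top]\,\mathbb E[D_lD_l^\top]\big)\le16/K^3 .$$

Define
$$\sigma_1=\Big(\sum_{j,l}\langle D_j,D_l\rangle^2\Big)^{1/4},\qquad\sigma_2=\Big(\sum_j\|\tilde D_j\|_1^2\Big)^{1/2}.$$
There are at most $kK$ blocks, so
$$\mathbb E(\sigma_1+\sigma_2)\le C\sqrt k\,K^{-1/4}. \tag{11}$$
The operator norm of a Gram matrix is at most its Frobenius norm. Together with Cauchy–Schwarz, this gives, for every real vector $\xi$,
$$\Big\|\sum_j\xi_jD_j\Big\|\le\sigma_1|\xi|_2,\qquad\Big\|\sum_j\xi_j\tilde D_j\Big\|_1\le\sigma_2|\xi|_2. \tag{12}$$

**Step 5: concentration.** The function $(z,w)\mapsto F_s(1+2z+2z^2-w)$ is convex, because $F_s$ is convex and nondecreasing. On the ball $\|z\|\le\Lambda$, it is $6\Lambda$-Lipschitz in $z$. Define
$$\tilde F_s(z,w)=\min_{\|z_0\|\le\Lambda}\big\{F_s(1+2z_0+2z_0^2-w)+6\Lambda\|z-z_0\|\big\}.$$
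This function is convex and agrees with the original on the ball. It is $6\Lambda$-Lipschitz in $z$ for $\|\cdot\|$, and $1$-Lipschitz in $w$ for $\|\cdot\|_1$.

Draw independent uniform signs $\xi_j$, and swap $X_j$ with $X'_j$ whenever $\xi_j=-1$. This preserves the law of $(X,X')$. It also preserves the overflow event, which depends only on the summaries.

Condition on an unswapped pair without overflow. Then the surprising outcomes of $X$ and $X'$ agree block by block. Let $\bar Z_O$ and $\bar W_O$ be the averages of $Z_O$ and $W_O$ over the two copies, and put
$$\varphi_{s,O}(\xi)=\tilde F_s\Big(\bar Z_O+\tfrac12\sum_{j\in O}\xi_jD_j,\ \ \bar W_O+\tfrac12\sum_{j\in O}\xi_j\tilde D_j\Big).$$
After the swap, the values of $\tilde F_s(Z_O,W_O)$ on the two copies are $\varphi_{s,O}(\xi)$ and $\varphi_{s,O}(-\xi)$. By (12), $\varphi_{s,O}$ is convex and $\sigma$-Lipschitz in the Euclidean norm, with $\sigma=6\Lambda\sigma_1+\sigma_2$.

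Talagrand's inequality [17] states that a convex $\sigma$-Lipschitz function of independent uniform signs deviates from its median by more than $r$ with probability at most $4e^{-r^2/(16\sigma^2)}$. A union bound over the at most $|\bar S|(K+1)^k$ pairs $(s,O)$ gives
$$\mathbb E_\xi\max_{s,O}|\varphi_{s,O}(\xi)-\varphi_{s,O}(-\xi)|\le C\sigma\sqrt{k\log(K|\bar S|)} .$$

Outside the bad event, $F_s(\hat L_O)=\tilde F_s(Z_O,W_O)$ on both copies. Averaging with (11) and adding (10), we obtain
$$\mathbb E\max_{s,O}\big|F_s(\hat L_O(X))-F_s(\hat L_O(X'))\big|\le Ck^4K^{-1/6}\sqrt{\log(K|\bar S|)} .$$
The maximum covers the random pair $(s',O)$ of any strategy. Combining this bound with (3), (4), (7) and (8) proves the lemma. ∎

### B.3 One stage of planning: proof of Lemma 6

Let $\bar G=\mathbb E\hat G$, with the expectation over the samples and the oracle. We bound three errors.

**Sampling.** Each $q_O(y)\hat G(s',O,y)$ is an average of $B$ independent variables in $[0,1]$. Under the reference law, any strategy ends in a given triple $(s',O,y)$ with probability at most $q_O(y)$. Hence
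$$\mathbb E\sup\big|\mathbb E_Q(\hat G-\bar G)\big|\le\sum_{s',O,y}q_O(y)\,\mathbb E|\hat G-\bar G|\le m/\sqrt B=\eta^{3/2}.$$

**Oracle.** Let $(t_O,b_O(X))$ be the position obtained by observing the blocks of $O$. The law sampled in step 3 of Algorithm 2 has density $\|L_O(X)\|_1$ with respect to the reference law. If the labels were exact, $\bar G$ would equal $G$ by homogeneity. So (2) gives, for each final pair,
$$|\bar G-G|(s',O,y)\le\lambda\,\mathbb E_Q\big[\|L_O(X)\|_1\,\Phi(t_O,b_O(X))\mid Y_O=y\big],$$
where terms of zero density count as zero. Now let $(s',O)$ be produced by any strategy. As in (4),
$$\mathbb E_Q|\bar G-G|\le\lambda\,\mathbb E_Q\big[\|L_O(X')\|_1\,\Phi(t_O,b_O(X'))\big].$$
By ($\ast$) and a change of measure, the last expectation is the $\mathbb E_b$-mean of $\Phi$ at the end of a sampling rule. Lemma 4(b) bounds it by $\Phi(t,b)$.

**Summary.** By Lemma 5, Lemma 4(a,c) and the choice of $K$,
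$$|\mathbb E_QG-\mathbb E_bV(s',b')|\le C\eta^{3/2}\Phi(t,b).$$

The last two bounds are deterministic and hold for every strategy. Adding the three proves the lemma. ∎

### B.4 Putting it together

**Accuracy of the oracle.** By dynamic programming, $V(s,b)$ is the maximum of $\mathbb E_bV(s',b')$ over stage strategies. The MDP in Algorithm 2 maximizes $\mathbb E_Q\hat G$ over the same strategies, because its state is Markov under the reference law. So the returned values are within $\Delta$ of $V(\cdot,b)$, and the returned strategy loses at most $2\Delta$.

Apply Lemma 6 inductively over the levels of the recursion, with $\lambda=0$ where no call is possible. It follows that $\mathrm{Estimate}_{\eta'}$ is $\lambda$-accurate at every position, with
$$\lambda=C\,\ell(\eta')\,\eta'^{3/2}=Ck\sqrt{\eta'}\log(H/\eta').$$
Choose $\eta'$ so that $\lambda\le\eta^{3/2}$.

**Part (a).** Run Algorithm 1 with $\theta\sim p$, and follow $V(s,b)$ along the run. It starts at the Bayes-optimal value and ends at the conditional expectation of the payoff.

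Consider an iteration that starts at $(t,b)$. By Lemma 6, its stage lowers the expectation of $V$ by at most $2(\lambda+C\eta^{3/2})\Phi(t,b)$. By (2) and Lemma 4(b), its extra session lowers it by at most $2\lambda\Phi(t,b)$.

The run up to any given iteration is a sampling rule, so the expected potential there is at most $(1+\log M)^2$. The total loss is therefore at most
$$C\,\ell(\eta)\,\eta^{3/2}(1+\log M)^2=Ck\sqrt\eta\,\log(H/\eta)\,(1+\log M)^2 .$$
We can make this at most $\varepsilon/2$ with both $1/\eta$ and $1/\eta'$ polynomial in $k$, $\log n$ and $1/\varepsilon$. The reduction of Section 3.1 adds at most $\varepsilon/10$.

Each execution of Plan uses $\exp(\mathrm{poly}(k,\log n,1/\varepsilon))$ operations and oracle calls. The recursion has $\mathrm{poly}(k,\log n,1/\varepsilon)$ levels, so the total cost has the same form. The bound also holds for bit operations, because every belief is a posterior after polynomially many observations and the oracle's outputs are rounded.

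**Part (b).** Compute each $J^*_\theta$ by dynamic programming. Run multiplicative weights [18] over the types for $r=O(\varepsilon^{-2}\log(2M))$ rounds. In round $i$, with current distribution $p_i$, estimate each regret $J^*_\theta-J_\theta(\psi_{p_i})$ by simulation. Clip the estimates to $[0,1]$ and use them as gains $\hat r_{i,\theta}$. Every $p_i$ has full support, so $\psi_{p_i}$ is defined for every type. Polynomially many simulations make all estimates $\varepsilon$-accurate with probability at least $0.9$.

By part (a), the $p_i$-average regret of $\psi_{p_i}$ is at most $\mathrm{Reg}^*+\varepsilon$. The guarantee of multiplicative weights then gives
$$\max_\theta\frac1r\sum_i\hat r_{i,\theta}\ \le\ \frac1r\sum_i\sum_\theta p_{i,\theta}\,\hat r_{i,\theta}+\varepsilon\ \le\ \mathrm{Reg}^*+3\varepsilon .$$
Let $\psi$ be the uniform mixture of the $\psi_{p_i}$. The left side is within $\varepsilon$ of $\mathrm{Reg}(\psi)$, and $\mathrm{Reg}(\psi)\ge\mathrm{Reg}^*$. Output the left side together with $\psi$, and rescale $\varepsilon$. ∎

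**Proof of Corollary 3.** (a) Consider two types at distance at most $r$. By the chain rule and Pinsker's inequality, their expected payoffs over $H$ sessions differ by at most $nr+\sqrt{Hnr/2}$ under every policy. So it suffices to apply Theorem 2 to a cover of radius $(\varepsilon/n)^{O(1)}$, moving any prior mass to nearby cover points. Such a cover has $(n/\varepsilon)^{O(m)}$ points.

(b) Given the type, the excursions from home are independent and identically distributed. Treat them as sessions with $k=1$. By Markov's inequality and the Markov property, an excursion lasts more than $j\lceil2\tau\rceil$ steps with probability at most $2^{-j}$. Cutting excursions at length $O(\tau\log(H/\varepsilon))$ therefore changes every utility by $O(\varepsilon)$. The resulting tree has $n^{O(\tau\log(H/\varepsilon))}$ nodes, and Theorem 2 applies. ∎
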